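# Sequential Active Subspaces and the Pointwise Spectrum of the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Active subspace analysis summarizes a functional on Hilbert space by a fixed list of linear coordinates. We allow each coordinate to depend on the values of the earlier ones. For Gaussian inputs, we show that the number of coordinates needed is then governed by the singular values of the Hessian at a random point, however its eigenfunctions vary. If the Hessian has effective rank $k$, then $O(k)$ coordinates achieve any fixed accuracy relative to its size, whereas a fixed subspace can require an arbitrarily high power of $k$. For polynomial functionals, the optimal sequential error and the Hessian's spectral tail have exactly the same algebraic rates. These bounds are attained by repeatedly taking the leading eigenfunction of the conditional active subspace operator. They rest on a new dimension-free inequality, which produces one globally influential direction from pointwise low rank.

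## 1 Introduction

Many computational models take a function as input and return a scalar. The active subspace method (Constantine et al., 2014) reduces the input of such a model $f$ to its coordinates along the leading eigenfunctions of
$$\mathcal C=\mathbb E[\nabla f\otimes\nabla f].$$
Kundu and Wycoff (2026) develop this method on Hilbert space and bound its mean squared error by the trailing eigenvalues of $\mathcal C$. They point out that an analyst must first decide whether a small set of active coordinates exists, and they do so by inspecting an estimated spectrum. This leaves open which property of a model makes such a reduction possible.

For models based on differential equations, the structure that can be established is often local. At each input the Hessian is close to an operator of low rank, but its range moves with the input. We show that this local structure is what is needed for *sequential* reduction, in which each direction is chosen after the previous coordinates have been read.

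Our contributions are the following.

1. We prove that a polynomial whose Hessian is close to rank $k$ has a fixed direction carrying a share of order $1/k$ of its gradient energy (Theorem 1).
2. We bound the error of sequential reduction from above and below by the pointwise Hessian spectrum (Theorems 2 and 3, Corollary 1).
3. We show that a greedy active subspace rule competes with every sequential rule, and that it can be run on gradient samples (Theorems 4 and 5).
4. We show that the dependence on rank is optimal and the dependence on accuracy nearly so. We also obtain algebraic rates on a class where fixed subspaces have none (Corollaries 2 and 3).

## 2 Motivation and Background

### 2.1 Dimension Reduction from Derivatives

We use the Gaussian formulation of active subspaces due to Zahm et al. (2020). Schwab et al. (2026) survey the infinite dimensional theory. That work concerns a fixed subspace, as does the testing of low dimensional functions by De et al. (2021). The sequential method of Wycoff et al. (2021) also estimates a fixed subspace, by choosing simulator runs adaptively.

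Compactness of pointwise Hessians has been proved for PDE models, for example by Bui-Thanh and Ghattas (2012). Cui et al. (2014) average local Hessian information to obtain a global subspace, although averaging can greatly increase the rank. Bigoni et al. (2022) use nonlinear features, whose error bound requires a Poincaré inequality on their level sets. Sequential coordinates are nonlinear features with affine level sets, so this inequality holds automatically.

### 2.2 Influences and Rank

For linear problems with Gaussian inputs, choosing measurements adaptively does not help (Wasilkowski and Woźniakowski, 1984). For Boolean functions, shallow decision trees have influential variables (O'Donnell et al., 2005). Aaronson and Ambainis (2014) turn an influence bound into a decision tree by querying greedily. We borrow that scheme, and Theorem 4 adapts an argument of Schramm and Steif (2010). The new ingredient is an influence bound that assumes only a Hessian spectrum.

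When a Hessian has exactly constant rank $k$, the gradient is locally constant on affine leaves of codimension $k$ (Hartman and Nirenberg, 1959). Related comparisons between exact ranks of tensors are given by Cohen and Moshkovitz (2023). These results give no error estimate for a gradually decaying spectrum. The closest analytic work we know is by Herry et al. (2024), who relate directional influences to Hessian spectra along asymptotically normal sequences in a Wiener chaos. We know of no earlier estimate that is both stable under perturbation and linear in the rank.

### 2.3 An Example

The following construction goes back to Perazzo (1900). Let $S$ range over the $N=\binom{k}{d-1}$ subsets of $\{1,\dots,k\}$ of size $d-1$. For independent standard Gaussians $X_i,Y_S$, put
$$f_{d,k}=N^{-1/2}\sum_S Y_S\prod_{i\in S}X_i .\tag{1}$$
This polynomial has variance one, and its Hessian has rank at most $2k$. Every fixed subspace of dimension at most $N/2$ leaves mean squared error at least $1/(2d)$ (Appendix E). Yet $k+1$ sequential coordinates determine it exactly: after $X_1,\dots,X_k$ are read, it is a known linear functional of $Y$.

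## 3 Sequential Active Subspaces in Hilbert Space

Let $\mathcal H$ be a real, separable, infinite dimensional Hilbert space, and let $U\sim N(0,\Sigma)$ with $\Sigma$ injective. Finite dimensional problems are included by adding unused coordinates. Write $U=\Sigma^{1/2}X$, where $X$ is Gaussian white noise on $\mathcal H$, and regard $f$ as a function of $X$. Its coordinates $X(w)$ are the measurable linear functionals of $U$.

We differentiate with respect to $X$. For smooth $f$, this gives
$$Df=\Sigma^{1/2}\nabla f,\qquad H=D^2f=\Sigma^{1/2}\nabla^2f\,\Sigma^{1/2},\qquad \mathcal C=\mathbb E[Df\otimes Df].$$
Let $\mathbb D^{j,2}$ be the Gaussian Sobolev space with $j$ square integrable derivatives (Nualart, 2006). We write $|\cdot|$ for Hilbert and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the Schatten $p$-norm.

Let $J_j$ project onto the $j$th Wiener chaos. A *polynomial of degree at most $d$* is a functional with $J_jf=0$ for $j>d$. It may depend on infinitely many coordinates.

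**Definition 1.** Let $s_1\ge s_2\ge\cdots$ denote singular values. Set
$$\tau_k=\mathbb E\sum_{i>k}s_i(H)^2,\qquad L=\mathbb E|H|^2,\qquad r_d=\sum_{j>d}\mathbb E(J_jf)^2 .$$

The singular values in $\tau_k$ are computed before averaging, so $\tau_k$ contains no information about eigenfunctions. We always have $r_d\le L/d^2$.

**Definition 2.** A *strategy* chooses orthonormal directions $w_1,w_2,\dots$ and observes $y_t=X(w_t)$. Each $w_t$ is a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed. Let $\mathcal G_t$ be generated by the seed and $y_1,\dots,y_t$. The error after $t$ steps is
$$e_t=\mathbb E\big(f-\mathbb E[f\mid\mathcal G_t]\big)^2 .$$
Let $\mathcal E_n^*$ be the infimum of $e_n$ over all strategies.

Orthonormality is no restriction, by the Gram–Schmidt process. Let $P_t$ project onto $\operatorname{span}\{w_1,\dots,w_t\}$, and let $Q_t=I-P_t$.

**Definition 3.** The *sequential active subspace* takes $w_{t+1}\in\operatorname{ran}Q_t$ to be a leading eigenfunction, selected measurably, of
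$$\mathcal C_t=\mathbb E[\,Q_tDf\otimes Q_tDf\mid\mathcal G_t\,].$$
Its error after $n$ steps is denoted by $\mathcal E_n$.

This rule uses only gradients. The Hessian appears in its analysis.

Throughout, $d\ge2$ and $k\ge1$ are integers, and $K_d=d^{\,cd}$ for a sufficiently large absolute constant $c$. The central inequality is the following.

**Theorem 1 (Pointwise low rank forces an influential direction).** *Every polynomial of degree at most $d$ satisfies*
$$\operatorname{tr}\mathcal C\le K_d\big(k\|\mathcal C\|+\tau_k\big).$$

*Proof.* Appendix B. ∎

The theorem depends on $Df$ being a gradient. The map with components $N^{-1/2}\prod_{i\in S}X_i$ from (1) has a Jacobian of rank at most $k$. Its second moment operator has trace one, but norm only $1/N$, which is of order $k^{1-d}$.

Conditioning on a coordinate produces another scalar functional, so Theorem 1 can be applied repeatedly. This leads to the main result.

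**Theorem 2 (Error bound).**

*(i) For every $f\in\mathbb D^{2,2}$ and $n\ge k$,*
$$\mathcal E_n\le K_d\Big(\tau_k+L\,(k/n)^{1/3}\Big)+r_d .$$

*(ii) If $f$ is a polynomial of degree at most $d$, then for every $n$,*
$$\mathcal E_n\le K_d\,\tau_k+e^{-n/(K_dk)}\operatorname{tr}\mathcal C .$$

*Proof.* Appendix C. ∎

Decay of the pointwise spectrum is also necessary.

**Theorem 3 (Converse).** *For every $f\in\mathbb D^{3,2}$,*
$$\tau_{2n}\le d(d-1)\,\mathcal E_n^*+\frac{\mathbb E|D^3f|^2}{d-1}.$$
*The last term can be omitted when $f$ is a polynomial of degree at most $d$.*

*Proof.* Appendix C. ∎

Together these bounds characterize sequential reducibility.

**Corollary 1 (Characterization).**

*(i) For every polynomial $f$ and every $\beta>0$,*
$$\tau_n=O(n^{-\beta})\iff \mathcal E_n^*=O(n^{-\beta})\iff \mathcal E_n=O(n^{-\beta}).$$

*(ii) Let $(f_\theta)$ be a bounded family in $\mathbb D^{3,2}$, and let $k_\theta$ be positive integers. As the integer $a$ tends to infinity, either all or none of the following tend to zero:*
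$$\sup_\theta\tau_{ak_\theta}(f_\theta),\qquad \sup_\theta\mathcal E^*_{ak_\theta}(f_\theta),\qquad \sup_\theta\mathcal E_{ak_\theta}(f_\theta).$$

*Proof.* Appendix C. ∎

In part (ii), $\theta$ could index meshes or physical regimes, and $k_\theta$ may be unbounded. The number of coordinates needed has the same order as the pointwise numerical rank.

The large constant $K_d$ is not a weakness of the greedy rule. That rule competes with all others at only polynomial cost.

**Theorem 4 (Near optimality).** *For every $f\in\mathbb D^{1,2}$ and $n\ge k$,*
$$\mathcal E_n\le \mathcal E_k^*+4\sqrt{k/n}\;\operatorname{tr}\mathcal C .$$

*Proof.* Appendix D. ∎

## 4 Monte Carlo Estimation of $\mathcal C_t$

The conditional law of the input is an explicit Gaussian, so each $\mathcal C_t$ can be estimated by sampling.

**Definition 4.** At step $t$, put $x_t=\sum_{i\le t}y_iw_i$ and draw fresh independent white noises $X_1',\dots,X_B'$. Set
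$$g_b=Q_tDf(x_t+Q_tX_b'),\qquad \widehat{\mathcal C}_t=\frac1B\sum_{b=1}^Bg_b\otimes g_b .$$
Take $w_{t+1}\in\operatorname{ran}Q_t$ to be a leading eigenfunction of $\widehat{\mathcal C}_t$. Denote the error of this strategy by $\widehat{\mathcal E}_n$.

The eigenfunction is obtained from the $B\times B$ Gram matrix of the $g_b$, as in Lemma 1 of Kundu and Wycoff (2026).

**Theorem 5 (Dimension-free sample size).** *Let $f\in\mathbb D^{2,2}$ with $m_4=(\mathbb E|Df|^4)^{1/2}<\infty$. If $n\ge k$ and $B\ge n^2$, then*
$$\widehat{\mathcal E}_n\le K_d\Big(\tau_k+(L+m_4)(k/n)^{1/3}\Big)+r_d,
\qquad
\widehat{\mathcal E}_n\le\mathcal E_k^*+8m_4\sqrt{k/n}.$$

*Proof.* Appendix D. ∎

No spectral gap is required. The gradient evaluations must be repeated for each new input, so the saving is in the number of measurements of that input. This is the relevant cost when the input is an unknown field and the simulator is used to plan observations.

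## 5 Applications

### 5.1 Hessians of Bounded Effective Rank

Call $\mathbb E\|H\|_1^2/\mathbb E|H|^2$ the *effective rank* of $f$. It is at most $k$ if $H$ has rank at most $k$ almost surely.

**Corollary 2.** *Let $\kappa\ge1$ and $d\ge4$.*

*(i) If $f\in\mathbb D^{2,2}$ has effective rank at most $\kappa$, then $\mathcal E_n\le3L/d^2$ for some $n\le\kappa\,e^{O(d\log d)}$.*

*(ii) There is an $f$ of effective rank at most $2\kappa$ such that $\mathcal E_n^*\ge L/(2d^2)$ whenever $n\le\kappa\,e^{d}/(200d^2)$.*

*Proof.* Appendix E. ∎

For small $\varepsilon$, the worst-case number of coordinates needed for error $\varepsilon L$ is therefore $\kappa\exp(\varepsilon^{-1/2+o(1)})$. The linear dependence on rank is optimal, and an exponential constant in Theorem 2(i) is unavoidable.

### 5.2 Algebraic Rates Beyond Fixed Subspaces

Much faster convergence holds when the chaos expansion decays factorially, as it does for exponentials of linear functionals.

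**Corollary 3.** *Suppose $\tau_k=O(k^{-\beta})$ and $r_d=O(d^{-bd})$ for some $\beta,b>0$. Then $\mathcal E_n=O(n^{-\gamma})$ for some $\gamma=\gamma(\beta,b)>0$. There is a functional satisfying these assumptions for which the error of the best fixed $n$-dimensional subspace is not $O(n^{-\gamma})$ for any $\gamma>0$.*

*Proof.* Appendix E. ∎

### 5.3 Symmetric Tensors

Theorem 2 also gives a stable counterpart of the exact rank results in Section 2.2.

**Corollary 4.** *Let $f$ belong to the $d$th chaos, with symmetric kernel $T$ normalized by $|T|^2=\mathbb Ef^2$. For all $n$ and $k$, there is an orthogonal projector $Q$ of codimension $n$ such that*
$$|Q^{\otimes d}T|^2\le K_d\tau_k+d\,e^{-n/(K_dk)}|T|^2 .$$

*Proof.* Appendix E. ∎

Thus a small Hessian tail places $T$ near a form in the ideal generated by $n$ linear forms.

## 6 Discussion

**Summary and Conclusions.** The spectrum of $\mathcal C$ controls reduction to a fixed subspace. We have shown that the pointwise spectrum of the Hessian controls sequential reduction, in both directions, and that conditional active subspaces attain the resulting rates. The guarantees require Gaussian inputs. Their constants are too large to guide the choice of $n$ numerically, for which the certificate $e_n\le\mathbb E\operatorname{tr}\mathcal C_n$ is more suitable.

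**Future Work.** We do not know whether $K_d$ can be reduced to $e^{O(d)}$, which would close the gap in Corollary 2. It is also open whether the coefficient of $\tau_k$ can be made absolute at the cost of more coordinates. Non-Gaussian inputs, and measurements restricted to point sensors, would need further ideas.

## Appendix A: Preliminaries

Constants $c_0,c_1,\dots$ are absolute. We enlarge the constant in $K_d$ finitely many times without comment.

The standard identity
$$\mathbb E|D^lf|^2=\sum_j j(j-1)\cdots(j-l+1)\,\mathbb E|J_jf|^2\tag{2}$$
holds for scalar and Hilbert-valued $f$. It gives $\operatorname{Var}f\le\operatorname{tr}\mathcal C$ and $r_d\le\operatorname{tr}\mathcal C/(d+1)$. Applied to $Df$, it also gives
$$\operatorname{tr}\mathcal C\le|\mathbb EDf|^2+L\le\|\mathcal C\|+L.\tag{3}$$

The number $\tau_k^{1/2}$ is the $L^2$ norm of the distance from $H$ to the operators of rank at most $k$. Hence $\tau_k$ is continuous on $\mathbb D^{2,2}$, as are $L$, $r_d$, $\operatorname{tr}\mathcal C$ and $\|\mathcal C\|$. Inequalities among these quantities can therefore be checked on polynomials in finitely many variables. The approximation can be made without increasing the degree.

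**Lemma 1 (Restriction).** *For any strategy, the law of $X$ given $\mathcal G_t$ is that of $x_t+Q_tX'$, where $x_t=\sum_{i\le t}y_iw_i$ and $X'$ is independent white noise. Put $f_t=f(x_t+Q_t\,\cdot\,)$. If $f\in\mathbb D^{l,2}$, then almost surely $f_t\in\mathbb D^{l,2}$ and $D^lf_t=Q_t^{\otimes l}D^lf$. Moreover:*

1. *$\mathcal C(f_t)=\mathcal C_t$ and $e_t=\mathbb E\operatorname{Var}f_t$.*
2. *The expectations of $\tau_k(f_t)$, $L(f_t)$ and $r_d(f_t)$ are at most $\tau_k$, $L$ and $r_d$, respectively.*

*Proof.* The conditional law follows by induction, because $w_{t+1}$ is fixed given $\mathcal G_t$ and orthogonal Gaussian coordinates are independent. For polynomials in finitely many variables, the derivative formula is the chain rule. It shows that restriction is a contraction for the mean squared Sobolev norm, so it extends by density.

Item 1 is immediate. For item 2, use $s_i(Q_tHQ_t)\le s_i(H)$ and the fact that restriction does not increase the degree of a polynomial. ∎

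We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991) in its dual form. For finite families of matrices $B_b,Y_b$ and independent standard Gaussians $G_b$,
$$\Big|\sum_b\langle B_b,Y_b\rangle\Big|\le c_0\max\Big\{\Big\|\sum_bY_bY_b^\top\Big\|,\Big\|\sum_bY_b^\top Y_b\Big\|\Big\}^{1/2}\,\mathbb E\Big\|\sum_bG_bB_b\Big\|_1 .\tag{4}$$
The version with random signs implies this Gaussian version by Jensen's inequality.

## Appendix B: Proof of Theorem 1

We measure the overlap of the Hessian with a matrix field $u$ by $\mathbb E\|Hu\|_1$. The Hessian overlaps with itself. We lower the degree of $u$ one step at a time, keeping part of the overlap, until $u$ is constant. This was suggested by the existence of pendant pairs for cut functions (see Queyranne, 1998), although that result is not used.

### B.1 A Matrix Inequality

The next lemma approximately factors each $W_b$ as $A^{1/2}Y_b$ plus its transpose. Factorizations of this kind appear in Pisier and Ricard (2017). Here both square functions of the $Y_b$ must be controlled.

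**Lemma 2.** *Let $S_b,W_b$ be finite families of symmetric matrices with $\sum_bW_b^2\preceq A$. For every integer $\ell\ge1$,*
$$\sum_b\langle S_b,W_b\rangle\le5c_0\sqrt\ell\;\mathbb E\Big\|\sum_bG_bS_bA^{1/2}\Big\|_1+5\cdot2^{-\ell}\Big(\sum_b|S_b|^2\Big)^{1/2}(\operatorname{tr}A)^{1/2}.$$

*Proof.* Each $W_b$ vanishes on $\ker A$, and inverses below are taken on $\operatorname{ran}A$. For $s\in\mathbb Z$, let $\Pi_s$ be the spectral projector of $A^{1/2}$ for $(2^{s-1},2^s]$, and let $n_s$ be its rank. Put
$$\Pi_{\le s}=\sum_{t\le s}\Pi_t,\qquad R_s=\Pi_{\le s}+\Pi_{\le s-1},\qquad Y_{s,b}=A^{-1/2}\Pi_sW_bR_s .$$
We have $W_b=\sum_s(\Pi_sW_b\Pi_{\le s}+\Pi_{\le s-1}W_b\Pi_s)$. Since $S_b$ and $W_b$ are symmetric,
$$\sum_b\langle S_b,W_b\rangle=\sum_{b,s}\langle S_b,A^{1/2}Y_{s,b}\rangle .\tag{5}$$
Let $\mathbf Y_s=[Y_{s,1}\ Y_{s,2}\ \cdots]$ be the block row matrix. From $R_s^2\preceq4I$ we get $\mathbf Y_s\mathbf Y_s^\top\preceq4\Pi_s$. Thus $\mathbf Y_s$ has norm at most $2$ and rank at most $n_s$.

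We now remove the interactions between distant scales. Let $N_s$ project onto the span of the ranges of $\mathbf Y_s\mathbf Y_t^\top$ for $t\ge s+\ell$. Then
$$N_s\preceq\Pi_s,\qquad \operatorname{rank}N_s\le\sum_{t\ge s+\ell}n_t.$$
Put $M_s=\Pi_s-N_s$ and $Y_b=\sum_sM_sY_{s,b}$.

*The discarded part.* The ranges for different $s$ are orthogonal, so
$$\Big|A^{1/2}\sum_sN_s\mathbf Y_s\Big|^2\le\sum_s4^{s+1}\sum_{t\ge s+\ell}n_t=\frac{16}3\,4^{-\ell}\sum_t4^tn_t\le\frac{64}3\,4^{-\ell}\operatorname{tr}A .$$
By Cauchy–Schwarz, its contribution to (5) is at most the second term in the lemma.

*The row square function.* The norm of $\sum_bY_bY_b^\top$ equals that of $\sum_s\mathbf Y_s^\top M_s\mathbf Y_s$. Each summand of the latter is positive semidefinite with norm at most $4$. By construction, $M_s\mathbf Y_s\mathbf Y_t^\top=0$ for $t\ge s+\ell$. Summands in the same residue class modulo $\ell$ therefore have orthogonal ranges, and
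$$\Big\|\sum_bY_bY_b^\top\Big\|\le4\ell.$$

*The column square function.* Since $\|A^{-1/2}\Pi_s\|^2\le4^{1-s}$,
$$\sum_bY_b^\top Y_b\preceq\sum_s4^{1-s}R_sAR_s\preceq16\sum_s4^{-s}A\Pi_{\le s}\preceq\frac{64}3I .$$

The retained part of (5) is $\sum_b\langle A^{1/2}S_b,Y_b\rangle$. Applying (4) bounds it by the first term in the lemma. ∎

### B.2 Lowering the Degree

Let $f$ be a polynomial of degree at most $d$ on $\mathbb R^m$, normalized so that $\mathbb E|H|^2=1$. Define
$$\alpha_j=\sup\mathbb E\|H(X)u(X)\|_1 .$$
The supremum is over matrices $u$ with $m$ rows, any finite number of columns, polynomial entries of degree at most $j$, and $\mathbb E|u|^2\le1$. Cauchy–Schwarz and the choice $u=H$ give
$$0<\alpha_0\le\alpha_1\le\cdots\le\alpha_{d-2}=1 .$$

**Lemma 3.** *For $1\le j\le d-2$ and every integer $\ell\ge1$,*
$$\alpha_j\le c_1d\big(\sqrt\ell\,\alpha_{j-1}+2^{-\ell}\big).$$

*Proof.* Fix an admissible $u$ of degree at most $j$.

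*Step 1: a smooth dual matrix.* Choose a measurable matrix field $Z_0$ with $\|Z_0\|\le1$ and $\langle Z_0,Hu\rangle=\|Hu\|_1$. Let
$$\mathcal T_\rho Z_0(x)=\mathbb EZ_0\big(\rho x+\sqrt{1-\rho^2}\,G\big)$$
be the Mehler operator. It is self-adjoint and multiplies the $l$th chaos by $\rho^l$.

Put $\rho_*=1/\cosh(1/d)$. By the extremal growth of Chebyshev polynomials, every real polynomial $q$ of degree at most $2d$ satisfies
$$|q(1)|\le\cosh(2)\sup_{|\rho|\le\rho_*}|q(\rho)|.$$
By Hahn–Banach, there is a signed measure $\nu$ on $[-\rho_*,\rho_*]$ of total variation at most $4$ with $\int\rho^l\,d\nu=1$ for $0\le l\le2d$. Set $Z=\int\mathcal T_\rho Z_0\,d\nu(\rho)$. Since $Hu$ has degree at most $2d$,
$$\mathbb E\|Hu\|_1=\mathbb E\langle HZ,u\rangle,\qquad\|Z\|\le4 .$$

We have
$$\partial_i\mathcal T_\rho Z_0(x)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E\big[G_i\,Z_0(\rho x+\sqrt{1-\rho^2}\,G)\big].$$
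For a unit vector $a$ and $|\rho|\le\rho_*$, Bessel's inequality gives
$$\sum_i|(\partial_i\mathcal T_\rho Z_0)^\top a|^2\le\frac{\rho^2}{1-\rho^2}\le d^2.$$
Consequently $\|[\partial_1Z\ \cdots\ \partial_mZ]\|\le4d$ everywhere.

*Step 2: integration by parts.* Put $v_i=\sum_{l\ge1}l^{-1}\partial_iJ_lu$. These matrices have degree at most $j-1$, and
$$u=\mathbb Eu+\sum_i(x_i-\partial_i)v_i,\qquad\mathbb E\sum_i|v_i|^2\le1 .$$
Gaussian integration by parts yields
$$\mathbb E\|Hu\|_1=\mathbb E\langle Z,H\,\mathbb Eu\rangle+\mathbb E\sum_i\langle\partial_iZ,Hv_i\rangle+\mathbb E\sum_i\langle(\partial_iH)Z,v_i\rangle .\tag{6}$$
The first term is at most $4\alpha_0$. The second is at most $4d\,\alpha_{j-1}$, because $[v_1\ \cdots\ v_m]$ is admissible for $\alpha_{j-1}$.

*Step 3: symmetry of third derivatives.* For each column index $p$ of $u$, define a symmetric matrix $V_p$ by
$$(V_p)_{ai}=\tfrac12\big((v_i)_{ap}+(v_a)_{ip}\big).$$
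Put $V=[V_1\ V_2\ \cdots]$ and $A=VV^\top=\sum_pV_p^2$. Then $V$ has degree at most $j-1$, and $\mathbb E|V|^2=\mathbb E\operatorname{tr}A\le1$.

The array $\partial_iH_{ab}=\partial_i\partial_a\partial_bf$ is fully symmetric. Therefore
$$\sum_i\langle(\partial_iH)Z,v_i\rangle=4\sum_b\langle\partial_bH,W_b\rangle,\qquad W_b=\tfrac14\sum_pZ_{bp}V_p .$$
Since $\|Z\|\le4$, every vector $\xi$ satisfies $\sum_b|W_b\xi|^2\le\sum_p|V_p\xi|^2$. That is, $\sum_bW_b^2\preceq A$.

Apply Lemma 2 at each point with $S_b=\partial_bH$. For any matrix $S$ we have $\|SA^{1/2}\|_1=\|SV\|_1$, and (2) gives $\mathbb E\sum_b|\partial_bH|^2\le d$. The third term of (6) is thus at most
$$20c_0\sqrt\ell\;\mathbb E\Big\|\sum_bG_b\,\partial_bH(X)\,V(X)\Big\|_1+20\sqrt d\,2^{-\ell},\tag{7}$$
where $G$ is independent of $X$.

*Step 4: removing the derivative.* We use Gaussian rotation together with Bernstein's inequality, as in Eskenazis and Ivanisvili (2020). Let
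$$X_\theta=X\cos\theta+G\sin\theta,\qquad G_\theta=-X\sin\theta+G\cos\theta,\qquad\Psi(\theta)=H(X_\theta)V(X).$$
The vectors $X_\theta$ and $G_\theta$ are independent standard Gaussians. Given $G_\theta$, the matrix
$$V(X)=V(X_\theta\cos\theta-G_\theta\sin\theta)$$
is a polynomial of degree at most $j-1$ in $X_\theta$. Hence, for every $\theta$,
$$\mathbb E\|\Psi(\theta)\|_1\le\alpha_{j-1}\,\mathbb E\Big[\big(\mathbb E[\,|V(X)|^2\mid G_\theta]\big)^{1/2}\Big]\le\alpha_{j-1}.$$

Now $\Psi$ is a trigonometric polynomial of degree at most $d$, with values in the Banach space normed by $\mathbb E\|\cdot\|_1$. Bernstein's inequality holds in any Banach space, by composition with linear functionals. It gives $\mathbb E\|\Psi'(0)\|_1\le d\,\alpha_{j-1}$.

The matrix $\Psi'(0)$ is the one appearing in (7). Adding the three bounds in (6) proves the lemma. ∎

### B.3 Conclusion

Let $\ell\ge1$ be the least integer with $2^{-\ell}\le\alpha_0$, so that $\alpha_0\le2^{1-\ell}$. Lemma 3 gives $\alpha_j\le2c_1d\sqrt\ell\,\alpha_{j-1}$, where we may assume $c_1\ge1$. Thus
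$$2^{\ell-1}\le\alpha_0^{-1}\le(2c_1d\sqrt\ell)^d .$$
Comparing the outer terms shows that $\ell=O(d\log d)$. It follows that $\alpha_0\ge(c_2d)^{-2d}$.

Now drop the normalization of $H$. Let $u$ be a constant matrix with $|u|\le1$, and let $P(x)$ project onto $k$ leading singular vectors of $H(x)$. Then
$$\|Hu\|_1\le\|PHu\|_1+\|(I-P)Hu\|_1\le\sqrt k\,|Hu|+|(I-P)H| .$$
Applying (2) to $\partial_vf$ gives $\mathbb E|Hv|^2\le d\,\langle v,\mathcal Cv\rangle$ for each fixed vector $v$. Summing over the columns of $u$ gives $\mathbb E|Hu|^2\le d\|\mathcal C\|$. Taking the supremum over $u$, we obtain
$$(c_2d)^{-2d}\sqrt L\le\sqrt{kd\,\|\mathcal C\|}+\sqrt{\tau_k}.$$
This also holds when $L=0$. Squaring and using (3) proves Theorem 1 in finitely many variables. The general case follows by the approximation in Appendix A. ∎

## Appendix C: Proofs of Theorems 2 and 3 and Corollary 1

Truncating a chaos expansion can increase the rank of the Hessian. The next lemma controls this effect.

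**Lemma 4.** *For every $f\in\mathbb D^{2,2}$ and every integer $R\ge1$,*
$$\operatorname{Var}f\le K_d\big(Rk\|\mathcal C\|+\tau_k+L/\sqrt R\big)+r_d .$$

*Proof.* It suffices to work in finitely many variables. Write $L^2(S_p)$ for matrix fields with norm $(\mathbb E\|\cdot\|_p^2)^{1/2}$.

We first recall an argument of Pisier (1982) that bounds chaos projections. The operator $\mathcal T_{e^{-z}}=\sum_je^{-jz}J_j$ is a contraction on $L^2(S_1)$ for real $z\ge0$. It is a contraction on $L^2(S_2)$ for $\operatorname{Re}z\ge0$. Stein interpolation makes it a contraction on $L^2(S_{4/3})$ for $|\arg z|\le\pi/4$. The formula
$$J_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{j(\pi+is)}\,\mathcal T_{e^{-\pi-is}}\,ds$$
then shows that $J_j$ has norm at most $e^{\pi j}$ on $L^2(S_{4/3})$.

Let $p=\sum_{j\le d}J_jf$ and $J=\sum_{j\le d-2}J_j$, so that $D^2p=JH$. Write $H=H'+H''$, where $H'$ is a pointwise best approximation of rank $k$. Since $\|H'\|_{4/3}\le k^{1/4}|H|$,
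$$\mathbb E\|JH'\|_{4/3}^2\le e^{2\pi d}\sqrt k\,L,\qquad\mathbb E|JH''|^2\le\tau_k .$$
Every matrix $S$ satisfies $s_{r+1}(S)\le r^{-3/4}\|S\|_{4/3}$, and hence $\sum_{i>r}s_i(S)^2\le r^{-1/2}\|S\|_{4/3}^2$. Taking $r=Rk$ gives
$$\tau_{Rk}(p)\le2\tau_k+2e^{2\pi d}L/\sqrt R .$$

Each $\partial_vp$ is an orthogonal projection of $\partial_vf$, so $\mathcal C(p)\preceq\mathcal C$. Also $\operatorname{Var}f\le\operatorname{tr}\mathcal C(p)+r_d$. Applying Theorem 1 to $p$ with rank $Rk$ finishes the proof. ∎

For any strategy, put
$$a_t=\mathbb E\operatorname{tr}\mathcal C_t=\mathbb E|Q_tDf|^2,\qquad \Lambda_t=\mathbb E\|\mathcal C_t\|.$$
The errors $e_t$ are nonincreasing, and
$$e_t\le a_t,\qquad a_t-a_{t+1}=\mathbb E\langle w_{t+1},\mathcal C_tw_{t+1}\rangle .\tag{8}$$
Applying Lemma 4 to $f_t$ and averaging with Lemma 1 gives
$$e_t\le K_d\big(Rk\Lambda_t+\tau_k+L/\sqrt R\big)+r_d .\tag{9}$$

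**Proof of Theorem 2.** For the strategy of Definition 3, equation (8) gives $a_t-a_{t+1}=\Lambda_t$.

(i) By (3), $a_1=\operatorname{tr}\mathcal C-\|\mathcal C\|\le L$. So $\Lambda_t\le L/n$ for some $1\le t\le n$. Use $e_n\le e_t$ and (9) with $R=\lceil(n/k)^{2/3}\rceil$.

(ii) Theorem 1 applied to $f_t$ gives $a_t\le K_d(k\Lambda_t+\tau_k)$. Hence
$$a_{t+1}-K_d\tau_k\le\Big(1-\frac1{K_dk}\Big)(a_t-K_d\tau_k).$$
Iterating,
$$a_{t+n}\le K_d\tau_k+e^{-n/(K_dk)}a_t .\tag{10}$$
Take $t=0$ and use $e_n\le a_n$. ∎

**Proof of Theorem 3.** Fix any strategy. The operator $H-Q_nHQ_n=P_nH+Q_nHP_n$ has rank at most $2n$. Therefore
$$\tau_{2n}\le\mathbb E|Q_nHQ_n|^2=\mathbb E\,L(f_n).$$
For $1\le j\le d$, we have $j(j-1)\le d(d-1)$. For $j>d$, we have $j(j-1)\le j(j-1)(j-2)/(d-1)$. By (2) and Lemma 1,
$$\mathbb E\,L(f_n)\le d(d-1)e_n+\frac{\mathbb E|D^3f|^2}{d-1}.$$
If $f$ has degree at most $d$, the terms with $j>d$ vanish. Take the infimum over strategies. ∎

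**Proof of Corollary 1.** (i) Since $\mathcal E_n^*\le\mathcal E_n$, Theorem 3 leaves only one implication to prove. Suppose $\tau_k=O(k^{-\beta})$. For large $n$, use (10) with $t=n$ and $k=\lfloor n/((\beta+1)K_d)\rfloor$. This gives
$$a_{2n}\le O(n^{-\beta})+e^{-\beta-1}a_n .$$
Because $2^\beta e^{-\beta-1}<1/2$, the sequence $n^\beta a_n$ is bounded along powers of two. Monotonicity gives $\mathcal E_n\le a_n=O(n^{-\beta})$.

(ii) The third quantity dominates the second. If the second tends to zero, so does the first: in Theorem 3, let $a\to\infty$ and then $d\to\infty$. If the first tends to zero, apply Theorem 2(i) with $k=ak_\theta$ and $n=a^2k_\theta$, and take limits in the same order. Monotonicity covers the remaining values of $a$. ∎

## Appendix D: Proofs of Theorems 4 and 5

The following is a Gaussian form of the revealment argument of Schramm and Steif (2010).

**Lemma 5.** *For $f\in\mathbb D^{1,2}$, any strategy, and all integers $k,q\ge1$,*
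$$\operatorname{Var}f\le e_k+2qk\|\mathcal C\|+2r_q .$$

*Proof.* Let $g=J_jf$ with $j\ge1$, and normalize its symmetric kernel $T$ by $|T|^2=\mathbb Eg^2$. The restriction of $g$ after $k$ steps has constant term $\mathbb E[g\mid\mathcal G_k]$. Its $j$th chaos has kernel $Q_k^{\otimes j}T$. These components are orthogonal, so
$$\mathbb E\big(\mathbb E[g\mid\mathcal G_k]\big)^2\le|T|^2-\mathbb E|Q_k^{\otimes j}T|^2\le j\,\mathbb E\big|(P_k\otimes I^{\otimes(j-1)})T\big|^2=\mathbb E\operatorname{tr}\big(P_k\,\mathcal C(g)\big).$$
Since $\sum_j\mathcal C(J_jf)=\mathcal C$, Cauchy–Schwarz gives
$$\mathbb E\Big(\mathbb E\Big[\sum_{j=1}^qJ_jf\,\Big|\,\mathcal G_k\Big]\Big)^2\le q\,\mathbb E\operatorname{tr}(P_k\mathcal C)\le qk\|\mathcal C\|.$$
The conditional expectation of the remaining chaoses has squared norm at most $r_q$. Now use $\operatorname{Var}f-e_k=\operatorname{Var}\mathbb E[f\mid\mathcal G_k]$. ∎

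Run any strategy for $t$ steps, and then run a competing $k$-step strategy from its beginning. Given $\mathcal G_t$, the competitor makes at most $k$ new linear measurements of the input of $f_t$. The combined observations have error no larger than the competitor's own. Lemmas 5 and 1 therefore give
$$e_t\le\mathcal E_k^*+2qk\Lambda_t+\frac{2\operatorname{tr}\mathcal C}{q+1}.\tag{11}$$

**Proof of Theorem 4.** By (8), $\Lambda_t\le\operatorname{tr}\mathcal C/n$ for some $t<n$. Use (11) with $q=\lfloor\sqrt{n/k}\rfloor$. ∎

**Proof of Theorem 5.** A leading eigenfunction of $\widehat{\mathcal C}_t$ satisfies
$$\langle w_{t+1},\mathcal C_tw_{t+1}\rangle\ge\|\mathcal C_t\|-2\|\widehat{\mathcal C}_t-\mathcal C_t\|.$$
Given $(x_t,Q_t)$, the operators $g_b\otimes g_b$ are independent with mean $\mathcal C_t$. Unconditionally, each $x_t+Q_tX_b'$ has the law of $X$. Hence
$$\mathbb E|\widehat{\mathcal C}_t-\mathcal C_t|^2\le m_4^2/B.$$
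Summing (8), and using $\operatorname{tr}\mathcal C\le m_4$, we find some $t<n$ with
$$\Lambda_t\le\frac{\operatorname{tr}\mathcal C}n+\frac{2m_4}{\sqrt B}\le\frac{3m_4}n .$$
Insert this into (9) with $R=\lceil(n/k)^{2/3}\rceil$, and into (11) with $q=\lfloor\sqrt{n/k}\rfloor$. ∎

## Appendix E: Examples and Applications

**The polynomial (1).** The block of $\mathcal C$ corresponding to $Y$ is $I_N/N$. By interlacing, $\mathcal C$ has at least $N$ eigenvalues that are at least $1/N$. For a fixed subspace of dimension $n$, this gives $\mathbb E|Q_nDf|^2\ge1-n/N$.

Applying (2) to the restriction gives $\mathbb E|Q_nDf|^2\le d\,e_n$. Thus $e_n\ge1/(2d)$ when $n\le N/2$. The Hessian has rank at most $2k$ because its $YY$ block vanishes.

**Proof of Corollary 2.** (i) Since $s_{k+1}(H)\le\|H\|_1/k$, we have $\tau_k\le\kappa L/k$. In Theorem 2(i), take
$$k=\lceil\kappa K_dd^2\rceil,\qquad n=k\lceil K_dd^2\rceil^3.$$
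Each of the three terms is then at most $L/d^2$.

(ii) Let $g(x)=\exp(\sqrt d\,x-d)$. Its $j$th chaos has squared norm $e^{-d}d^j/j!$. In particular, $\mathbb Eg^2=1$ and $\mathbb Eg=e^{-d/2}$. Put
$$\tilde g=g-J_0g-J_1g,\qquad M=\lfloor\kappa e^d\rfloor,\qquad f=M^{-1/2}\sum_{i\le M}\tilde g(X_i).$$
The Hessian is diagonal with entries $d\,g(X_i)/\sqrt M$. Therefore
$$L=d^2,\qquad\mathbb E\|H\|_1^2\le d^2(1+Me^{-d})\le2\kappa L .$$

Since $\mathbb E\tilde g'=0$, the operator $\mathcal C$ is a multiple of $I_M$, with $\operatorname{tr}\mathcal C\le d$. Also $\operatorname{Var}f=1-(1+d)e^{-d}\ge0.9$. Lemma 5 with $q=10d$ gives
$$\mathcal E_n^*\ge0.9-20d^2n/M-0.2 .$$
This is at least $1/2=L/(2d^2)$ when $n\le M/(100d^2)$. Finally, $M\ge\kappa e^d/2$. ∎

**Proof of Corollary 3.** Put $2\eta=\min\{\beta/2,1/6\}$ and $k=\lceil\sqrt n\rceil$. Theorem 2(i) gives
$$\mathcal E_n\le O(K_dn^{-2\eta})+r_d.$$
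For large $n$, let $d\ge2$ be the largest integer with $d^{cd}\le n^\eta$. Since $(d+1)^{d+1}\le d^{3d}$, maximality gives $d^d\ge n^{\eta/(3c)}$. Both terms therefore decay algebraically.

For the second assertion, use the polynomials (1) on disjoint sets of coordinates, and set
$$f=\sum_{d\ge3}d^{-d/2}f_{d,\,d^d}.$$
The $d$th summand belongs to the $d$th chaos, so $r_d=O(d^{-d})$. The summands up to $d$ have total Hessian rank at most $4d^d$. For $4d^d\le k<4(d+1)^{d+1}$, it follows that
$$\tau_k\le\sum_{j>d}j^{2-j}=O\big((d+1)^{1-d}\big)=O(k^{-1/2}).$$

Conditioning on a fixed subspace preserves each chaos, so the error for $f$ is at least the error for any one summand. At dimension $n=\lfloor\frac12\binom{d^d}{d-1}\rfloor$, that error is at least $d^{-d}/(2d)$. Since $\binom{d^d}{d-1}\ge d^{(d-1)^2}$, this lower bound is $n^{-O(1/d)}$. Letting $d\to\infty$ excludes every algebraic rate. ∎

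**Proof of Corollary 4.** The $d$th chaos of $f_n$ has kernel $Q_n^{\otimes d}T$, so $\mathbb E|Q_n^{\otimes d}T|^2\le\mathcal E_n$. Choose a realization of $Q_n$ for which this quantity is at most its mean. Then apply Theorem 2(ii) with $\operatorname{tr}\mathcal C=d|T|^2$. ∎
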